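\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathsf{ReLU}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\unif}{\mathsf{Unif}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{Memorization with Random ReLU Features:\\ The Optimal Width in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a universal constant, how many random $\R$ features are needed to memorize arbitrary labels on $n$ points of the unit ball of $\RR^d$ at mutual distance at least $\theta$. Bresler and Nagaraj showed that $\tilde O(n/\theta^4)$ features suffice, and the best bound so far, by Becchetti, Russo and Skorupinski, is $O(n/\theta)$. Our main tool is a version of Sudakov's minoration for nearest-neighbor spacings. We prove the following.
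\begin{enumerate}
\item With Gaussian weights and uniform biases, all labelings can be fitted exactly, with probability $1-\delta$, once the width is a large constant times
\[
n+\frac{n^{1-1/d}}{\theta\sqrt{\min(d,\log n)}}+\frac{\log(n/\delta)}{\theta}\,.
\]
The same bound holds for bias-free networks on the sphere.
\item No data-independent distribution of i.i.d.\ features does better, even if a small constant error is allowed. The bound is therefore optimal in $n$, $d$, $\theta$ and $\delta$ simultaneously.
\item Width $\tilde O(n/\theta)$ already gives a Gram matrix with smallest eigenvalue $\tilde\Omega(\theta^3)$, so gradient descent memorizes in polynomial time. The previous guarantee needed width $\tilde O(n/\theta^3)$.
\end{enumerate}
\end{abstract}

\section{Introduction}

If the hidden layer of a two-layer network is drawn at random and frozen, training is a linear least squares problem. What the network can fit then depends on how many units were drawn. We study three questions about this number for separated data: how many units suffice, how many are necessary, and how many make training fast.

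\paragraph{Memorization.}
When the hidden weights may depend on the data, $n$ $\R$ units interpolate any $n$ distinct points \cite{zhang}, and $O(n/d)$ suffice in general position \cite{belm}. For randomly initialized networks, width bounds have been obtained from distributional assumptions \cite{daniely} or from condition numbers and separation \cite{os,psg}. The related problem of making two classes linearly separable by random layers is treated in \cite{dgjs}.

Bresler and Nagaraj \cite[Theorem 1]{bn} assume only that the points lie in the unit ball and are $\theta$-separated. They reach squared error $\epsilon$ with probability $1-\delta$ using
\[
O\Big(\frac{n}{\theta^4}\,\log^4 n\;\log^4\max(1/\theta,2)\;\log\frac{n}{\delta\epsilon}\Big)
\]
random features. The closest work to ours is by Becchetti, Russo and Skorupinski \cite{brs}. They prove that $O((n+\log(1/\delta))/\theta)$ bias-free Gaussian features interpolate exactly when the lines through the data points make angles at least $\theta$. Appending a constant coordinate turns this into a bound for networks with Gaussian biases.

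We show that the correct order of the width is
\begin{equation}\label{eq:nstar}
N_\star:=n+\frac1\theta\Big(\frac{n}{W(n,d)}+\log\frac n\delta\Big),
\qquad W(k,d):=k^{1/d}\sqrt{\min(d,\log(ek))}\,.
\end{equation}
The term $n/\theta$ of \cite{brs} is thus divided by $n^{1/d}$ in fixed dimension, and by at least a constant times $\sqrt{\log n}$ in every dimension. For example, take $n$ points in the plane with $\theta\asymp n^{-1/2}$ and fixed $\delta$. The bounds of \cite{bn} and \cite{brs} are $\tilde O(n^3)$ and $O(n^{3/2})$, while $N_\star=O(n)$.

\paragraph{Lower Bounds.}
Counting parameters shows that $n$ units are needed for exact fitting. For Gaussian weights, \cite{brs} also gives a three-point example that needs $\Omega(\theta^{-1}\log(1/\delta))$ units. These bounds leave open the joint dependence on $n$ and $\theta$, the role of $d$, and whether another distribution of weights could help. We prove that $\Omega(N_\star)$ i.i.d.\ units are necessary for every distribution chosen without seeing the data.

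\paragraph{Conditioning.}
The speed of gradient descent is governed by the smallest eigenvalue of the Gram matrix. Lower bounds for neural Gram matrices in terms of separation appear in \cite{os,psg,kmm,brs}. For $\R$ features, \cite{brs} obtains the eigenvalue $\tilde\Omega(\theta^3)$ at width $\tilde O(n/\theta^3)$. For the distribution used in \cite{bn}, we obtain it at width $\tilde O(n/\theta)$.

\subsection{The Spacing Mechanism}

Reveal the units one at a time. Until the feature vectors span $\RR^n$, they satisfy a linear relation, and a new unit makes progress if it violates that relation. Crossing a single kink of the $\R$ destroys a relation. This scheme comes from \cite{brs}, where a small perturbation of the Gaussian weight shows that each unit makes progress with probability $\Omega(\theta)$.

The new point is that a relation involving $k$ data points is violated with the larger probability $\Omega(\min(1,\theta W(k,d)))$. Project the points on a Gaussian direction. Sudakov's minoration \cite[Chapter 7]{vershynin} shows that the projections have expected range $\Omega(\theta W(k,d))$ when $k\ge2$. A large range is not enough, because nearby kinks can cancel one another. We show that the same bound, capped at a constant, holds for the sum of the distances from each projection to its \emph{nearest neighbor}.

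\paragraph{Overview of Proof Strategy.}
The spacing estimate is Theorem~\ref{thm:spacing}. The factor $k^{1/d}$ follows from a union bound. The square root in $W$ comes from the sparse tails of the projected data and needs the following argument.
\begin{enumerate}
\item By separation, the empirical density of the projections is close to a band-limited function $f$ with small derivatives of high order.
\item After a tiny rotation of the Gaussian direction, a projection near $T$ has, on average, nearest-neighbor distance at least of order $1/(k(|f(T)|+\tau))$. Here $\tau$ is exponentially small.
\item The sum of the spacings therefore dominates the length of the set where the density exceeds $\tau$.
\item Polynomial interpolation shows that so smooth a function cannot be concentrated on a short set. This step follows the pattern of Remez-type proofs of uncertainty principles, such as \cite{kov}.
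\end{enumerate}

\subsection{Preliminaries and Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^d$ for the closed unit ball, and $d_{ij}=\|x_i-x_j\|$. Points are \emph{$\theta$-separated} if $d_{ij}\ge\theta$ for $i\ne j$. Throughout, $\theta\in(0,1]$, $\delta\in(0,1/2]$, and logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. The density of $\cN(0,b^2)$ is $\varphi_b$, and $\hat g(\xi)=\int g(x)e^{\ii\langle\xi,x\rangle}dx$.

\subsection{Random Features Model and Training}

The network is $x\mapsto\sum_{j=1}^Na_j\R(\langle\omega_j,x\rangle-T_j)$, and only $a\in\RR^N$ is trained \cite{rr}. Put
\[
\phi(\omega,T):=\big(\R(\langle\omega,x_i\rangle-T)\big)_{i\le n}\in\RR^n,
\]
and let $\Phi$ be the $n\times N$ matrix with columns $\phi(\omega_j,T_j)$. Every label vector $y\in\RR^n$ can be fitted exactly if and only if $\Phi$ has rank $n$. If $\lambda I\preceq\Phi\Phi^\top/N\preceq\lambda' I$ with $\lambda>0$, then each step of gradient descent on $\frac12\|\Phi a-y\|^2$ with step size $1/(N\lambda')$ multiplies the norm of the residual by at most $1-\lambda/\lambda'$.

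\subsection{Organization}

Section~\ref{sec:mem} derives the memorization theorem from the spacing estimate. Section~\ref{sec:opt} states the lower bound and the results on bias-free networks and conditioning. The spacing estimate is proved in Appendix~\ref{app:spacing}, the lemmas in Appendix~\ref{app:lemmas}, and the theorems of Section~\ref{sec:opt} in Appendix~\ref{app:main}.

\section{Memorization}\label{sec:mem}

\begin{theorem}\label{thm:main}
Let $x_1,\dots,x_n\in\mathbb B^d$ be $\theta$-separated, and let $(\omega_j,T_j)_{j\le N}$ be i.i.d.\ with law $\cN(0,I_d)\times\unif[-2,2]$. If
\[
N\ \ge\ CN_\star=C\bigg(n+\frac{n^{1-1/d}}{\theta\sqrt{\min(d,\log(en))}}+\frac{\log(n/\delta)}{\theta}\bigg),
\]
then $\Phi$ has rank $n$ with probability at least $1-\delta$. On this event every $y\in\RR^n$ can be fitted exactly, and gradient descent on the outer weights converges to an exact fit.
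\end{theorem}

\begin{remark}
For weights $\cN(0,\sigma^2I_d)$ with $\sigma\le1$, as in \cite{bn}, apply the theorem to the points $\sigma x_i$. This replaces $\theta$ by $\sigma\theta$.
\end{remark}

The proof has four steps.

\paragraph{Step 1: Isolated kinks break relations.}
Given $x_1,\dots,x_k\in\RR^d$ and $\omega\sim\cN(0,I_d)$, define
\[
z_i:=\langle\omega,x_i\rangle,\qquad s_i:=\min\Big(\tfrac12,\ \min_{j\ne i}|z_i-z_j|\Big),\qquad S:=\sum_{i=1}^ks_i\,\ind(|z_i|\le\tfrac32).
\]

\begin{lemma}\label{lem:kink}
Let $g(T)=\sum_{i\le k}v_i\R(\pm(z_i-T))$, with arbitrary signs and all $v_i\neq0$. Then $\{T\in[-2,2]:g(T)\ne0\}$ has length at least $S/2$.
\end{lemma}

\paragraph{Step 2: The sum of the spacings.}
The next theorem is our main technical result. Its second alternative is needed only for bias-free networks.

\begin{theorem}\label{thm:spacing}
There are universal constants $c,q_0>0$ with the following property. Let $x_1,\dots,x_k\in\RR^d$ be $\theta$-separated and put $q=\min(d,\log(ek))$. Suppose that all the points lie in $\mathbb B^d$, or that $q\ge q_0$ and at least $k/q$ of them do. Then
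\[
\E S\ge c\min\big(1,\theta W(k,d)\big).
\]
\end{theorem}

\paragraph{Step 3: Escaping a subspace.}
Let $V\subset\RR^n$ be a subspace of codimension $k\ge1$. Then $V^\perp$ projects surjectively onto some set of $k$ coordinates, so it contains a vector $v$ with at least $k$ nonzero entries. Apply Lemma~\ref{lem:kink} and Theorem~\ref{thm:spacing} to the points in the support of $v$. Since $W(\cdot,d)$ is increasing,
\begin{equation}\label{eq:escape}
\PP(\phi(\omega,T)\notin V)\ \ge\ \PP(\langle v,\phi(\omega,T)\rangle\ne0)\ \ge\ p_k:=c\min(1,\theta W(k,d)).
\end{equation}

\paragraph{Step 4: Accumulating rank.}
Let $k_t$ be the codimension of the span of the first $t$ columns. Set $\Psi(0)=0$ and $\Psi(k)=\prod_{j\le k}(1+p_1/p_j)$ for $k\ge1$. Given the first $t$ columns, with $k_t=k\ge1$, Equation~\eqref{eq:escape} bounds the conditional mean of $\Psi(k_{t+1})$ by
\[
\Psi(k)\Big(1-p_k+\frac{p_k}{1+p_1/p_k}\Big)=\Psi(k)\Big(1-\frac{p_1p_k}{p_1+p_k}\Big)\le\Big(1-\frac{p_1}2\Big)\Psi(k).
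\]
The final bound also holds for $k=0$. Hence
\[
\PP(k_N\ge1)\le\E\Psi(k_N)\le\exp\Big(p_1\sum_{k\le n}\frac1{p_k}-\frac{p_1N}2\Big).
\]
As $p_1=c\theta$, this is at most $\delta$ whenever
\[
N\ge C\Big(n+\frac1\theta\sum_{k\le n}\frac1{W(k,d)}+\frac1\theta\log\frac1\delta\Big).
\]
For $d=1$ the sum is at most $\log(en)\le C\log(n/\delta)$. For $d\ge2$, the inequality $\log(en)\le\log(ek)(1+\log(n/k))$ gives
\[
\frac{W(n,d)}{W(k,d)}\le\Big(\frac nk\Big)^{1/2}\Big(1+\log\frac nk\Big)^{1/2}\le2\Big(\frac nk\Big)^{3/4},
\]
so the sum is at most $8n/W(n,d)$. This proves Theorem~\ref{thm:main}. \qed

\section{Optimality and Extensions}\label{sec:opt}

The width in Theorem~\ref{thm:main} is necessary even for the easier task considered in \cite{bn}, in which one labeling is fixed in advance and is fitted only approximately.

\begin{theorem}\label{thm:lower}
Let $n\ge3$, $\theta\le1/8$ and $\delta\le1/40$, and suppose that $\mathbb B^d$ contains $n$ points that are $\theta$-separated. Let $(\omega_j,T_j)_{j\le N}$ have any joint law, which may depend on $n,d,\theta,\delta$. Assume that for every $\theta$-separated set of at most $n$ points in $\mathbb B^d$ and every labeling $y$ with values in $\{0,1\}$,
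\[
\PP\Big(\min_a\|\Phi a-y\|^2\le\tfrac18\Big)\ge1-\delta.
\]
Then:
\begin{enumerate}
\item $N\ge c\,\big(n+n/(\theta W(n,d))\big)$.
\item If the units are i.i.d., then $N\ge cN_\star$.
\end{enumerate}
\end{theorem}

The first bound comes from a tight cluster at a random location, on which most units are affine. The logarithmic term of $N_\star$ comes from collinear triples, each of which must receive a kink.

The upper bound also holds in the setting of \cite{brs}, so the gain over that paper is not due to the biases.

\begin{theorem}\label{thm:sphere}
Let $d\geq 1$ and let $x_1,\dots,x_n\in\RR^{d+1}$ be unit vectors with $|\langle x_i,x_j\rangle|\le\cos\theta$ for $i\ne j$. Let $\omega_j\sim\cN(0,I_{d+1})$ be independent and let $T_j=0$. If $N\ge CN_\star$, then $\Phi$ has rank $n$ with probability at least $1-\delta$.
\end{theorem}

Full rank gives no bound on the training time. The last theorem provides one. Its hypothesis on $\sigma$ covers the variance used in \cite[Theorem 1]{bn}.

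\begin{theorem}\label{thm:stable}
Let $n\ge2$ and let $x_1,\dots,x_n\in\mathbb B^d$ be $\theta$-separated. Let $0<\sigma\le c/\sqrt{\log(n/\theta)}$ and $\ell=\log(n/(\sigma\theta))$. Draw the units i.i.d.\ from $\cN(0,\sigma^2I_d)\times\unif[-2,2]$. If $N\ge C\frac{n}{\sigma\theta}\ell^{5/2}\log\frac n\delta$, then with probability at least $1-\delta$,
\[
\frac{c(\sigma\theta)^3}{\log^{3/2}n}\,I\ \preceq\ \frac1N\Phi\Phi^\top\ \preceq\ 24n\,I .
\]
\end{theorem}

With $\sigma$ as in \cite{bn}, gradient descent from $a=0$ therefore fits any labels in $[0,1]$ to squared error $\epsilon\le 1/2$ in $\tilde O(n\theta^{-3}\log(1/\epsilon))$ steps, at width $\tilde O(n/\theta)$. By Theorem~\ref{thm:lower}, this width is optimal up to logarithms when $d\ge\log n$. We do not know whether the same eigenvalue is reached at width $\tilde O(N_\star)$ in low dimension.

\appendix

\section{Proof of Theorem~\ref{thm:spacing}: Spacings of a Gaussian Projection}\label{app:spacing}

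We use two elementary lemmas, proved in Appendix~\ref{app:lemmas}. Write $z_{ij}=z_i-z_j$.

\begin{lemma}\label{lem:pack}
Let $d\ge2$, let $x_1,\dots,x_k\in\RR^d$ be $\theta$-separated, and fix $i$. For $t>0$, at most $(3t/\theta)^d$ indices $j\ne i$ have $d_{ij}\le t$. For every $J\subset[k]\setminus\{i\}$, we have $\sum_{j\in J}1/d_{ij}\le6|J|^{1-1/d}/\theta$.
\end{lemma}

\begin{lemma}\label{lem:remez}
Let $f:\RR\to\RR$ be $C^m$ and let $L>0$. If $|f|\le\epsilon$ on a subset of $[T_0-L,T_0+L]$ of length at least $L$, then
\[
|f(T_0)|\le\tfrac12\epsilon(2e)^m+(eL/m)^m\|f^{(m)}\|_\infty .
\]
\end{lemma}

\paragraph{Step 1: Bounded $q$, and normalization.}
Suppose first that all points lie in $\mathbb B^d$. If $d=1$, then $S\ge k\theta/2$ on the event $\frac12\le|\omega|\le1$. If $d\ge2$, put $r=\theta k^{1/d-1}/24$. By Lemma~\ref{lem:pack},
\[
\PP(s_i<r)\le\sum_{j\ne i}\frac r{d_{ij}}\le\frac14 .
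\]
Also $\PP(|z_i|>\frac32)\le\frac49$, so $\E S\ge kr/4$. In both cases $\E S\ge c\theta k^{1/d}$. This proves the theorem for $q<q_0$, whatever the value of the constant $q_0$.

From now on $q\ge q_0$, with $q_0$ large. The constants below do not depend on $q_0$. Set
\[
m=\lfloor q/43\rfloor,\qquad \tau=e^{-3m},\qquad D=\min\Big(\frac{\theta k^{1/d}}{3e},\frac1{\sqrt m}\Big).
\]
It suffices to prove $\E S\ge cD\sqrt m$. By Lemma~\ref{lem:pack}, at most $ke^{-d}$ indices $j\neq i$ have $d_{ij}<D$, and the sum of $D/d_{ij}$ over them is at most $2ke^{-d}$. Moreover $1/k+2e^{-d}\le e^{2-q}\le\tau^{14}$.

Divide all lengths, including $S$, by $D$, and put $B=1/D\ge\sqrt m$. In the new units at least $k/q$ points have norm at most $B$,
\begin{equation}\label{eq:near}
\frac1k\Big(1+\sum_{j\ne i:\ d_{ij}<1}\frac1{d_{ij}}\Big)\le\tau^{14}\qquad\text{for every }i,
\end{equation}
and $S=\sum_i\min(B/2,\min_{j\ne i}|z_{ij}|)\,\ind(|z_i|\le3B/2)$. We must show $\E S\ge c\sqrt m$.

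\paragraph{Step 2: A smooth model for the density.}
Let $\mu$ be the empirical measure of $z_1,\dots,z_k$, and let $\rho_b=\mu*\varphi_b$. By \eqref{eq:near}, at most a fraction $\tau^{14}$ of the pairs $(i,j)$, diagonal included, have $d_{ij}<1$. Hence
\[
\E|\hat\mu(t)|^2=\frac1{k^2}\sum_{i,j}e^{-t^2d_{ij}^2/2}\le\tau^{14}+e^{-t^2/2}.
\]
Define $t_1>0$ by $e^{-t_1^2/4}=\tau^7$. Then $\E|\hat\mu(t)|$ is at most $2e^{-t^2/4}$ for $|t|\le t_1$, and at most $2\tau^7$ otherwise. Define the real smooth function
\[
f(T)=\frac1{2\pi}\int_{-t_1}^{t_1}\hat\mu(t)e^{-\ii tT}dt .
\]
For a universal constant $C_1$ and all $j\ge1$,
\begin{equation}\label{eq:deriv}
\E\|f^{(j)}\|_\infty\le\frac1\pi\int|t|^je^{-t^2/4}dt\le(C_1\sqrt j)^j.
\end{equation}
Since $\hat\rho_b(t)=\hat\mu(t)e^{-b^2t^2/2}$ and $1-e^{-b^2t^2/2}\le b^2t^2/2$, Fourier inversion also gives $\E\|\rho_b-f\|_\infty\le C(b^2+\tau^7/b)$. With $h:=\tau^5$, we get
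\begin{equation}\label{eq:model}
\E\|\rho_h-f\|_\infty+\E\|\rho_\tau-f\|_\infty\le C\tau^2 .
\end{equation}

\paragraph{Step 3: Collisions after a small rotation.}
Let $\omega'$ be an independent copy of $\omega$, let $\alpha=\tau^3$, and put $\tilde\omega=\omega\cos\alpha+\omega'\sin\alpha$. This vector is again standard Gaussian. A tilde marks quantities computed from $\tilde\omega$. For any $x\in\RR^d$ and any $C^1$ function $\psi$,
\begin{equation}\label{eq:rotate}
\E\big|\psi(\langle\tilde\omega,x\rangle)-\psi(\langle\omega,x\rangle)\big|\le\alpha\|\psi'\|_{L^1}.
\end{equation}
Indeed, for $x\ne0$ the variable $Z(u)=\langle\omega\cos u+\omega'\sin u,x\rangle$ and its derivative are independent $\cN(0,\|x\|^2)$ variables for each $u$. Thus $\E|\psi'(Z(u))Z'(u)|\le\|\psi'\|_{L^1}$, and we integrate over $u\in[0,\alpha]$.

Given $\omega$, the difference $\tilde z_{ij}$ has density $\gamma_{ij}(t)=\varphi_{d_{ij}\sin\alpha}(t-z_{ij}\cos\alpha)$. The density of $z_{ij}\cos\alpha$ is at most $1/d_{ij}$, so for every $t$,
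\begin{equation}\label{eq:gamma}
\E\gamma_{ij}(t)\le\frac1{d_{ij}},\qquad \E|\gamma_{ij}'(t)|\le\frac{\|\varphi'_{d_{ij}\sin\alpha}\|_{L^1}}{d_{ij}}\le\frac C{\alpha d_{ij}^2}.
\end{equation}
Put $\bar r=1/(4k\tau)$, which is at most $\tau^{13}$ by \eqref{eq:near}, and define
\[
\Gamma_{ij}=\sup_{|t|\le\bar r}\gamma_{ij}(t),\qquad\Lambda_i=\frac1k\sum_{j\ne i}\Gamma_{ij}.
\]
We claim that for every $i$,
\begin{equation}\label{eq:intensity}
\E(\Lambda_i-f(z_i))_+\le C\tau^2 .
\end{equation}

Note that $\Gamma_{ij}\le\gamma_{ij}(0)+\int_{-\bar r}^{\bar r}|\gamma_{ij}'|$. If $d_{ij}<1$, then \eqref{eq:near} gives $kd_{ij}\ge\tau^{-14}$, so $\bar r\le\alpha d_{ij}$. Hence $\E\Gamma_{ij}\le C/d_{ij}$ by \eqref{eq:gamma}. By \eqref{eq:near}, these indices contribute at most $C\tau^{14}$ to $\E\Lambda_i$.

If $d_{ij}\ge1$, we use
\[
\Gamma_{ij}-\int\gamma_{ij}\varphi_h\ \le\ \int_{-\bar r}^{\bar r}|\gamma_{ij}'|+\int\varphi_h(u)\int_{-|u|}^{|u|}|\gamma_{ij}'(t)|\,dt\,du .
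\]
By \eqref{eq:gamma}, the right side has mean at most $C(\bar r+h)/\alpha\le C\tau^2$. Now $\int\gamma_{ij}\varphi_h=\E[\varphi_h(\tilde z_{ij})\mid\omega]$, and $\tilde\rho_h(\tilde z_i)=\frac1k\sum_j\varphi_h(\tilde z_{ij})$ is a sum of nonnegative terms. Therefore
\[
\E\big(\Lambda_i-\E[\tilde\rho_h(\tilde z_i)\mid\omega]\big)_+\le C\tau^2 .
\]
Finally,
\[
\E|\tilde\rho_h(\tilde z_i)-f(z_i)|\le\E\|\tilde\rho_h-\tilde\rho_\tau\|_\infty+\E|\tilde\rho_\tau(\tilde z_i)-\rho_\tau(z_i)|+\E\|\rho_\tau-f\|_\infty .
\]
The outer terms are at most $C\tau^2$ by \eqref{eq:model}. The middle term is at most $\alpha/\tau=\tau^2$, by \eqref{eq:rotate} with $\psi=\varphi_\tau$ and $x=x_i-x_j$, averaged over $j$. This proves \eqref{eq:intensity}.

\paragraph{Step 4: From spacings to an integral.}
Let $r_i=1/(4k(\Lambda_i+\tau))$. This is a function of $\omega$, and $r_i\le\bar r\le B/2$. Let $I_i$ indicate the event that $|\tilde z_{ij}|>r_i$ for all $j\ne i$. A union bound gives $\PP(I_i=0\mid\omega)\le2r_ik\Lambda_i\le\frac12$.

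Take a $C^1$ function $\chi$ with
\[
\ind_{[-5B/4,5B/4]}\le\chi\le\ind_{[-3B/2,3B/2]},\qquad\|\chi'\|_{L^1}=2,\qquad\|\chi'\|_\infty\le1,
\]
which exists because $B\ge\sqrt m$ is large. Using \eqref{eq:rotate} with $\psi=\chi$,
\[
\E S=\E\tilde S\ge\E\sum_ir_iI_i\chi(\tilde z_i)\ge\frac12\E\sum_ir_i\chi(z_i)-2k\bar r\alpha
=\frac1{8k}\sum_i\E\frac{\chi(z_i)}{\Lambda_i+\tau}-\frac{\tau^2}2 .
\]
Put $G=\chi/(|f|+\tau)$. The inequality
\[
\frac1{\Lambda_i+\tau}\ge\frac1{|f(z_i)|+\tau}-\frac{(\Lambda_i-f(z_i))_+}{\tau^2}
\]
and \eqref{eq:intensity} yield $\E S\ge\frac18\E\int G\,d\mu-C$. The Lipschitz constant of $G$ is at most $(1+\|f'\|_\infty)/\tau^2$. Replacing $\mu$ by $\mu*\varphi_h$ changes the integral by at most $h$ times that constant. By \eqref{eq:deriv},
\begin{equation}\label{eq:integral}
\E S\ge\frac18\,\E\int G(T)\rho_h(T)\,dT-C .
\end{equation}

\paragraph{Step 5: The density is not concentrated on a short set.}
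Let $Y\in[0,1]$ be the average of $\int_{-B}^B\varphi_h(T-z_i)\,dT$ over those $i$ with $\|x_i\|\le B$. Then $\E Y\ge\PP(|\cN(0,2B^2)|\le B)\ge\frac12$, so $\PP(Y\ge\frac14)\ge\frac13$. Combining this with \eqref{eq:deriv}, \eqref{eq:model} and Markov's inequality, the three bounds
\[
\int_{-B}^B\rho_h\ge\frac1{4q},\qquad\|\rho_h-f\|_\infty\le\tau,\qquad\|f^{(m)}\|_\infty\le(2C_1\sqrt m)^m
\]
hold together with probability at least $\frac13-C\tau-2^{-m}\ge\frac14$. Work on this event. Put $L=c_1\sqrt m$ with $c_1=\min(\frac14,\frac1{2e^2C_1})$, so that $L\le B/4$. Let
\[
A=\{T:\ |T|\le5B/4,\ \rho_h(T)>\tau\}.
\]

If $A$ has length at least $L$, then $\int G\rho_h\ge\int_A\rho_h/(\rho_h+2\tau)\ge L/3$.

Otherwise, for each $T_0\in[-B,B]$ we have $|f|\le2\tau$ on a subset of $[T_0-L,T_0+L]$ of length at least $L$. Lemma~\ref{lem:remez} gives
\[
|f(T_0)|\le\tau(2e)^m+(2ec_1C_1)^m\le2e^{-m}.
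\]
Thus $G\ge e^m/3$ on $[-B,B]$, and $\int G\rho_h\ge e^m/(12q)\ge L/3$ because $q_0$ is large.

In both cases the integral is at least $L/3$. By \eqref{eq:integral}, $\E S\ge c_1\sqrt m/96-C\ge c\sqrt m$ for $q_0$ large enough. \qed

\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:kink}}
Let $s_i>0$ and $|z_i|\le\frac32$. The function $g$ is affine on $(z_i-s_i/2,z_i)$ and on $(z_i,z_i+s_i/2)$, and the two slopes differ by $v_i\ne0$. On one of these intervals, $g$ therefore has at most one zero. The intervals lie in $[-2,2]$ and are disjoint for different $i$. \qed

\subsection{Proof of Lemma~\ref{lem:pack}}
The first claim is trivial for $t<\theta$. For $t\ge\theta$, comparing volumes of disjoint balls of radius $\theta/2$ bounds the count by $(1+2t/\theta)^d\le(3t/\theta)^d$. So the $l$-th nearest neighbor of $x_i$ is at distance at least $\theta l^{1/d}/3$. The second claim follows from $\sum_{l\le|J|}l^{-1/d}\le2|J|^{1-1/d}$. \qed

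\subsection{Proof of Lemma~\ref{lem:remez}}
The set $Z=\{T\in[T_0-L,T_0+L]:|f(T)|\le\epsilon\}$ is closed. Let $t_1=\min Z$, and let $t_{a+1}$ be the least element of $Z$ that is at least $t_a+L/m$. Each step discards length at most $L/m$, so $t_1,\dots,t_m$ exist. We have $|T_0-t_a|\le L$ and $|t_a-t_b|\ge|a-b|L/m$. Lagrange interpolation with remainder gives
\[
|f(T_0)|\le\epsilon\sum_{a=1}^m\frac{m^{m-1}}{(a-1)!\,(m-a)!}+\frac{L^m}{m!}\|f^{(m)}\|_\infty .
\]
The sum equals $2^{m-1}m^m/m!$, and $m!\ge(m/e)^m$. \qed

\section{Proof of Main Theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Low rank implies failure.}
Suppose some random $\theta$-separated set of $n$ points in $\mathbb B^d$, independent of the units, gives $\operatorname{rank}\Phi\le n/2$ with probability at least $\frac12$. Let $y$ be independent and uniform on $\{0,1\}^n$. Let $P$ be the orthogonal projection onto the complement of the range of $\Phi$. Given such a $\Phi$,
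\[
\E\|Py\|^2\ge\tfrac14\operatorname{tr}P\ge n/8,\qquad\|Py\|^2\le n.
\]
So $\|Py\|^2\ge n/16>\frac18$ with probability at least $\frac1{15}$. By averaging, some fixed data set and labeling fail with probability at least $\frac1{30}>\delta$. Hence no such random set exists. In particular, $N>n/2$.

\paragraph{Collinear triples.}
Let $M=\lfloor2/(3\theta)\rfloor\ge1/(2\theta)$. On a diameter of $\mathbb B^d$, place $M$ segments of length $2\theta$ with gaps of length $\theta$. Give the endpoints of a segment the label $0$ and its midpoint the label $1$. If no unit has a kink in the interior of the segment, the network is affine there and has squared error at least $\frac23$ on these three points.

Each unit has at most one kink on the diameter. So some segment receives a kink with probability at most $N/M$, and
\begin{equation}\label{eq:triple}
N\ge M/2\ge1/(4\theta).
\end{equation}

\paragraph{Item 1.}
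Put $r=\min(d,\lceil\log n\rceil)$ and $R=\theta n^{1/r}$. Considering the cases $r=d$ and $r<d$ shows that $R\sqrt r\le e\theta W(n,d)$. If $R>\frac12$, the claim follows from $N>n/2$. If $n<24$, it follows from $N>n/2$ and \eqref{eq:triple}. So assume $R\le\frac12$ and $n\ge24$. Then $r+1\le n/4$.

The $\theta$-balls around a maximal $\theta$-separated subset of $R\mathbb B^r$ cover $R\mathbb B^r$. That subset therefore has at least $(R/\theta)^r=n$ elements; choose $u_1,\dots,u_n$ among them. Put $x_i=X+Uu_i$, where $X$ is uniform in $\frac12\mathbb B^d$ and $U$ is an independent uniformly random linear isometry from $\RR^r$ into $\RR^d$.

A fixed hyperplane $\{x:\langle\nu,x\rangle=t\}$ with $\|\nu\|=1$ meets the disc $X+RU\mathbb B^r$ only if $|\langle\nu,X\rangle-t|\le R\|U^\top\nu\|$. The density of $\langle\nu,X\rangle$ is at most $2\operatorname{vol}(\mathbb B^{d-1})/\operatorname{vol}(\mathbb B^d)\le2\sqrt d$, and $\E\|U^\top\nu\|\le\sqrt{r/d}$. Hence each unit fails to be affine on the disc with probability at most $4R\sqrt r$.

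Suppose $N\le n/(32R\sqrt r)$. By Markov's inequality, with probability at least $\frac12$ at most $n/4$ units are not affine on the disc. The other columns span a space of dimension at most $r+1\le n/4$. So $\operatorname{rank}\Phi\le n/2$ with probability at least $\frac12$, which we have excluded. Thus $N>n/(32e\theta W(n,d))$.

\paragraph{Item 2.}
Let $\pi_a$ be the probability that one unit has a kink inside segment $a$. Since $\sum_a\pi_a\le1$, at least $M/2$ segments have $\pi_a\le2/M\le4\theta$. Take as data the labeled triples of $b=\min(\lfloor n/3\rfloor,\lceil M/2\rceil)$ such segments. Let $Z$ count those that receive no kink.

The events counted by $Z$ are pairwise negatively correlated, because $1-\pi_a-\pi_{a'}\le(1-\pi_a)(1-\pi_{a'})$. Hence $\E Z^2\le\E Z+(\E Z)^2$, and
\[
\delta\ge\PP(Z\ge1)\ge\frac{\E Z}{1+\E Z}.
\]
It follows that $2\delta\ge\E Z\ge b(1-4\theta)^N\ge be^{-8\theta N}$, that is, $N\ge\frac1{8\theta}\log\frac b{2\delta}$.

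If $d=1$, then $n\le1+2/\theta$, so $b\ge n/9$ and $b/(2\delta)\ge\max(20,n/(18\delta))\ge\sqrt{n/\delta}$. If $d\ge2$, use $b/(2\delta)\ge\delta^{-1/2}$ and $\log n\le Cn/W(n,d)$. In either case, combining with Item 1 gives $N\ge cN_\star$. \qed

\subsection{Proof of Theorem~\ref{thm:sphere}}

Let $g(\omega)=\sum_{i\le k}v_i\R(\langle\omega,x_i\rangle)$ with all $v_i\ne0$. By Steps 3 and 4 of Section~\ref{sec:mem}, it suffices to prove $\PP(g(\omega)\ne0)\ge c\min(1,\theta W(k,d))$.

If $d=1$, the lines $x_i^\perp$ cut the plane into $2k$ sectors of angle at least $\theta$. The function $g$ is linear on each and cannot vanish on two adjacent ones. So the probability is at least $k\theta/(2\pi)$.

Let $d\ge2$. Let $\beta_{ij}\in[0,\pi/2]$ be the angle between the lines through $x_i$ and $x_j$, and put $k_0=\max_i|\{j\le k:\beta_{ij}<\pi/4\}|$. For a unit vector $u$, define $P_ux=x/\langle x,u\rangle-u\in u^\perp\cong\RR^d$ when $\langle x,u\rangle\ne0$. Its norm is the tangent of the angle between the lines through $x$ and $u$. Radial projection from $u+u^\perp$ to the sphere does not increase lengths of curves, so $\|P_ux_i-P_ux_j\|\ge\beta_{ij}$. Applying Lemma~\ref{lem:pack} to the points $P_{x_i}x_j$ with $\beta_{ij}<\pi/4$ gives
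\[
\sum_{j\ne i}\frac1{\sin\beta_{ij}}\le H:=\sqrt2\,\big(k+6k_0^{1-1/d}/\theta\big).
\]

Let $\omega'$ be an independent copy of $\omega$, and put $\zeta_i=(\langle\omega,x_i\rangle,\langle\omega',x_i\rangle)\in\RR^2$ and $r=1/(4H)$. The component of $\zeta_j$ orthogonal to $\zeta_i$ is $\cN(0,\sin^2\beta_{ij})$. It is independent of the parallel component, whose mean absolute value is at most $\sqrt2$. So the lines through $\zeta_i$ and $\zeta_j$ make an angle at most $r$ with probability at most
\[
\frac{2\tan r}{\sqrt\pi\,\sin\beta_{ij}}\le\frac{2r}{\sin\beta_{ij}}.
\]
In expectation, at least $k/2$ of these lines therefore make an angle greater than $r$ with all the others.

The function $t\mapsto g(\omega\cos t+\omega'\sin t)$ has kinks where $(\cos t,\sin t)\perp\zeta_i$, and is a sinusoid between kinks. As in Lemma~\ref{lem:kink}, each isolated line gives an arc of length $r/2$ on which the function is nonzero almost everywhere, and these arcs are disjoint. Averaging over $t\in[0,2\pi]$,
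\[
\PP(g(\omega)\ne0)\ge\frac{kr}{8\pi}\ge c\min\Big(1,\ \theta k^{1/d}\sqrt{k/k_0}\Big).
\]
With $q=\min(d,\log(ek))$, this suffices if $q<q_0$ or $k_0\le k/q$.

In the remaining case, choose $u$ close to a point $x_i$ attaining $k_0$ and orthogonal to no $x_j$. The points $P_ux_j$ are $\theta$-separated, and at least $k/q$ of them lie in the unit ball. Write $\omega=\omega^\perp-Tu$ with $\omega^\perp\in u^\perp$. Then
\[
\langle\omega,x_j\rangle=\langle x_j,u\rangle\big(\langle\omega^\perp,P_ux_j\rangle-T\big).
\]
The variable $T$ is independent of $\omega^\perp$ and has density at least $\frac1{20}$ on $[-2,2]$. Lemma~\ref{lem:kink} and the second alternative of Theorem~\ref{thm:spacing} finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

We bound the leverage score of a feature, a standard route to sampling guarantees (see \cite{bach}). Step 1 uses the diagonal dominance of the Gaussian kernel and the integral representation by $\R$s from \cite{bn}. Step 2 is where the factor $\theta^{-2}$ is saved.

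Multiply the data by $\sigma$. Then $\omega\sim\cN(0,I_d)$, $\|x_i\|\le\sigma$, and the separation is $\vartheta=\sigma\theta\le\frac12$. For $v\in\RR^n$ define
\[
Q(t)=\E\Big|\sum_iv_ie^{\ii tz_i}\Big|^2=\sum_{i,j}v_iv_je^{-t^2d_{ij}^2/2},\qquad\cE(v)=\int_\RR\frac{Q(t)}{(1+t^2)^2}\,dt .
\]

\paragraph{Step 1: The population kernel dominates $\cE$.}
For $|t|\ge t_0:=\sqrt{2\log(2n)}/\vartheta$, we have $Q(t)\ge\|v\|^2-\|v\|_1^2/(2n)\ge\|v\|^2/2$. Since $t_0\ge1$,
\begin{equation}\label{eq:energy}
\|v\|^2\le12\,t_0^3\,\cE(v).
\end{equation}
Let $\mathcal G$ be the event that $|z_i|\le1$ and $|z_i-z_j|\le4\sqrt\ell\,d_{ij}$ for all $i,j$. The hypothesis on $\sigma$, with a small enough constant, gives $\sigma^2\ell\le\frac1{16}$. Hence
\[
\PP(\mathcal G^c)\le2ne^{-1/(2\sigma^2)}+n^2e^{-8\ell}\le3e^{-6\ell}.
\]

Write $\cE(v)=\E X$, where $X=\int|\sum_iv_ie^{\ii tz_i}|^2(1+t^2)^{-2}dt\le\frac\pi2n\|v\|^2$. By \eqref{eq:energy} and $n,t_0\le e^\ell$,
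\[
\E X\ind_{\mathcal G^c}\le Ce^{-2\ell}\cE(v)\le C\sigma^2\cE(v)\le\tfrac12\cE(v).
\]
Fix a smooth $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. On $\mathcal G$, every $\psi\in C_c^\infty(\RR)$ satisfies
\[
\sum_iv_i\psi(z_i)=\int_{-2}^2(\chi\psi)''(T)\,\langle v,\phi(\omega,T)\rangle\,dT .
\]
Up to a constant, $X$ is the squared norm of the functional on the left on the Sobolev space $H^2(\RR)$. So $X\le C\int_{-2}^2\langle v,\phi(\omega,T)\rangle^2dT$ on $\mathcal G$. With $K=\E[\phi\phi^\top\ind_{\mathcal G}]$, we conclude that
\begin{equation}\label{eq:K}
\cE(v)\le C\,v^\top Kv,\qquad K\succeq c\,t_0^{-3}I .
\end{equation}

\paragraph{Step 2: Lipschitz vectors.}
We claim that if $|b_i|\le1$ and $|b_i-b_j|\le d_{ij}$ for all $i,j$, then
\begin{equation}\label{eq:lip}
\langle v,b\rangle^2\le C\,\frac{n\log^{3/2}n}{\vartheta}\,\cE(v).
\end{equation}

Let $p=\lceil C\log n\rceil\ge3$, let $\Omega$ be a $p\times d$ matrix with i.i.d.\ $\cN(0,1/p)$ entries, and put $u_i=\Omega x_i$. By the lower tail of the $\chi^2$ distribution, as in the Johnson--Lindenstrauss lemma, with probability at least $\frac12$ we have $\|u_i-u_j\|\ge d_{ij}/2$ for all $i,j$. On that event, McShane's extension gives a $2$-Lipschitz $F:\RR^p\to[-1,1]$ with $F(u_i)=b_i$.

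Let $w(u)=(1-\|u\|^2)_+$, and let $\kappa$ be the probability density on $\RR^p$ proportional to $w^2$. Put $\mathbf k(u)=(1,u)\kappa(u)\in\RR^{p+1}$. For $s>0$ and any $\Omega$, define
\[
M_s(u)=\sum_iv_is^{-p}\,\mathbf k\Big(\frac{u-u_i}s\Big),\qquad A(s)=\int\|M_s(u)\|\,du .
\]
On the above event, the Lipschitz function $H(s)=\sum_iv_i\int F(u_i+su)\kappa(u)\,du$ satisfies $H(0)=\langle v,b\rangle$ and $|H(\vartheta)-H(0)|\le2\vartheta\|v\|_1$. For almost every $s>0$,
\[
H(s)=\int\langle(F,0),M_s\rangle,\qquad H'(s)=\int\langle(0,\nabla F),M_s\rangle,
\]
so $|H(s)|\le A(s)$ and $|H'(s)|\le2A(s)$. Integrate $H'$ from $\vartheta$ to $s_1$ and average over $s_1\in[\frac12,1]$. This gives
\[
|\langle v,b\rangle|\le2\vartheta\|v\|_1+4\int_\vartheta^1A(s)\,ds .
\]
The left side does not depend on $\Omega$, and the inequality holds with probability at least $\frac12$. By Cauchy--Schwarz and $\int_\vartheta^1s^{-2}ds\le1/\vartheta$,
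\begin{equation}\label{eq:scales}
\langle v,b\rangle^2\le8\vartheta^2n\|v\|^2+\frac{64}\vartheta\int_0^1s^2\,\E A(s)^2\,ds .
\end{equation}
The first term has the size required in \eqref{eq:lip}, by \eqref{eq:energy}.

For the second, let $V=\operatorname{vol}(\mathbb B^p)$, $\nu(d\xi)=V(2\pi)^{-p}\|\hat{\mathbf k}(\xi)\|^2d\xi$ and $R=\|\xi\|/\sqrt p$. The support of $M_s$ has volume at most $ns^pV$, and $\Omega^\top\xi\sim\cN(0,R^2I_d)$. Cauchy--Schwarz and Plancherel's theorem therefore give
\[
\E A(s)^2\le ns^pV\,\E\|M_s\|_{L^2}^2=n\int Q(R/s)\,\nu(d\xi).
\]
Substituting $t=R/s$,
\[
\int_0^1s^2Q(R/s)\,ds=R^3\int_R^\infty\frac{Q(t)}{t^4}\,dt\le R^3(1+R^{-2})^2\cE(v)\le2(R^3+R^{-1})\,\cE(v).
\]
In view of \eqref{eq:scales}, it remains to show $\int(R^3+R^{-1})\,d\nu\le Cp^{3/2}$.

The mean of $w^j$ over $\mathbb B^p$ is $j!/\prod_{l=1}^j(p/2+l)$. In particular $\kappa=c_pw^2/V$ with $c_p\le Cp^2$. The function $\mathbf k$ is $C^1$ with Lipschitz gradient. Inside the ball, $\Delta(w^2)=8\|u\|^2-4pw$ and $\Delta(uw^2)=u(\Delta(w^2)-8w)$. Hence $\|\Delta\mathbf k\|\le Cp^2(1+pw)/V$ there, and
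\[
\int d\nu=V\|\mathbf k\|_{L^2}^2\le C,\qquad\int R^4d\nu=\frac V{p^2}\|\Delta\mathbf k\|_{L^2}^2\le Cp^2 .
\]
Hardy's inequality, $\int\|\xi\|^{-2}|g|^2\le\frac4{(p-2)^2}\int\|\nabla g\|^2$ for $g\in H^1(\RR^p)$, applies to the components of $\hat{\mathbf k}$. Since $\mathbf k$ is supported in $\mathbb B^p$, it gives
\[
\int R^{-2}d\nu\le\frac{4p}{(p-2)^2}V\|\mathbf k\|_{L^2}^2\le C.
\]
H\"older's inequality now yields $\int(R^3+R^{-1})\,d\nu\le Cp^{3/2}$, which proves \eqref{eq:lip}.

\paragraph{Step 3: Sampling.}
On $\mathcal G$, Equation~\eqref{eq:lip} applies to $b=\phi(\omega,T)/(4\sqrt\ell)$. With \eqref{eq:K}, it gives
\[
\phi^\top K^{-1}\phi=\sup_{v\ne0}\frac{\langle v,\phi\rangle^2}{v^\top Kv}\le L:=\frac{Cn\ell^{5/2}}\vartheta .
\]
Write $\phi_j=\phi(\omega_j,T_j)$. The matrices $Y_j=K^{-1/2}\phi_j\phi_j^\top K^{-1/2}\ind_{\mathcal G}(\omega_j)$ are independent and positive semidefinite, with mean $I$ and norm at most $L$. For such matrices, the matrix Chernoff inequality \cite[Theorem 1.1]{tropp} gives
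\[
\PP\Big(\lambda_{\min}\Big(\sum_jY_j\Big)\le\frac N2\Big)\le ne^{-N/(8L)}\le\frac\delta2 .
\]
Outside this event, $\Phi\Phi^\top/N\succeq K/2\succeq ct_0^{-3}I$. This is the lower bound.

For the upper bound, Jensen's inequality gives $\E\exp(\frac1{4n}\sum_iz_i^2)\le\sqrt2$. Hence $\sum_{i,j}\langle\omega_j,x_i\rangle^2\le8nN$, except with probability $(\sqrt2e^{-2})^N\le\delta/2$. In that case $\operatorname{tr}(\Phi\Phi^\top)\le24nN$. \qed

\end{document}
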